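# Optimal Generalization Bounds for Fairness in Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranker that is fair on its training queries should remain fair on new ones. Konstantinov and Lampert bounded the difference by a term of order $\sqrt{v\log(Nm/v)/(NP^2)}$, for $N$ queries with $m$ dependent items each, VC dimension $v$ and smallest group probability $P$. In this work, we improve their bound to the optimal order $\sqrt{v/(NP)}$ under the same assumptions. We then go beyond the worst case and determine the minimax rate for every distribution of the per-query group counts. A reweighted fairness measure attains this rate at any prescribed confidence, without knowing the distribution. We also find the minimax rate for top-$k$ selection, where a factor $\log(em/k)$ is unavoidable.

## 1 Introduction

Search engines and recommender systems decide which products, documents and people get noticed. Their ranking models are learned from data, and a common way to make them fair is to penalize disparities between groups during training. This helps only if the disparity on the training queries predicts the disparity after deployment.

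Two features of *learning to rank (LTR)* make such a guarantee difficult. The items of one query are dependent, and the groups to be compared can be very small. For example, in one MSMARCO experiment of [9], about 7% of the passages are relevant and 5% belong to the minority group. If these properties were independent, equality of opportunity would concern a fraction $P\approx0.004$ of the data.

Konstantinov and Lampert [9] proved a generalization bound that allows arbitrary dependence within a query. It requires a number of queries that grows like $1/P^2$, and it gets worse as the number $m$ of items per query increases. They conjectured that the growth in $m$ can be removed, and asked which assumptions make longer lists beneficial. Their theorem covers decisions made item by item, which leaves out the usual practice of returning the top $k$ items of a list.

In this paper, we remove the logarithmic factor from their bound and replace $P^2$ by $P$. The resulting bound is the worst case of a more precise one. We define a function $\Psi$ of the distribution of the group counts within a query and show that the best achievable error at confidence $1-\delta$ has order
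$$\Psi\Big(\frac{v+\log(1/\delta)}{N}\Big).$$
The lower bound holds for every count distribution, every class of VC dimension $v\ge3$ and every estimator. The upper bound is attained by limiting the weight of a few unusually large queries.

We also give two assumptions under which the error bound decreases with $m$. Finally, we prove matching upper and lower bounds for top-$k$ selection. They show that the logarithm of the list length, which is an artifact for item-wise decisions, is necessary for top-$k$ decisions.

## 2 Related work

**Generalization of fairness in classification.** For independent examples, errors of order $1/\sqrt{NP}$ are known, in some cases up to logarithms [1, 16, 19]. Recent PAC-Bayesian guarantees also assume independent examples [2]. We claim no novelty for $m=1$.

**Generalization in ranking.** The closest work is [9], and we know of no later improvement in its sampling model. Taturyan et al. [14] bound disparities between groups of users, for mixtures of finitely many ranking policies. Outside fairness, Tewari and Chaudhuri [15] study the effect of list length on Lipschitz surrogate losses, and Kar et al. [7] prove uniform convergence of precision at the top of a single pool of items. Proposition 3 uses the decomposition into query and document terms of Chen et al. [3]. Our top-$k$ lower bound adapts the idea behind the logarithmic factor in the graph dimension of linear multiclass predictors, due to Daniely and Shalev-Shwartz [5].

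**Robust estimation and empirical processes.** Truncation at a sample quantile is an established way to estimate means with high confidence [10]. Oliveira and Resende [12] obtain uniform bounds for trimmed means in terms of moments and an expected supremum. They trim separately for each function, whereas our weights are shared by all rankers. Dang et al. [4] prove distribution-specific lower bounds for a single mean by tilting the distribution, a device that we also use. The function $\Psi$ is a form of the $K$-functional between $L_1$ and $L_2$, whose role for Rademacher sums goes back to Montgomery-Smith [11]. That averaging preserves uniform entropy bounds is classical [13].

Overall, our contribution lies in the rates themselves: the characterization for each count distribution, its adaptive attainment, and the solution of the top-$k$ case.

## 3 Preliminaries

**Data generation process.** The dataset $S$ consists of $N$ independent *lists*
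$$B_i=\big(q_i,(d^i_j,r^i_j)_{j\in[m]}\big).$$
Here $q_i$ is a query, $d^i_j$ is an item with protected attribute $A(d^i_j)\in\{0,1\}$, and $r^i_j\in\{0,1\}$ is its relevance. Every triple $(q_i,d^i_j,r^i_j)$ has the same distribution $\mathbb P$. The dependence within a list is arbitrary, so the model of [9] is included.

Population quantities refer to a generic list $B$, drawn from the average of the laws of $B_1,\dots,B_N$. For identically distributed lists, $B$ is simply a fresh list.

**Fairness measures.** Each fairness notion compares selection rates on a family of *cells*:

- Demographic parity (DP) uses the two cells $\{A=a\}$.
- Equality of opportunity (EOp) uses the two cells $\{A=a,r=1\}$.
- Equalized odds (EOd) uses all four combinations of attribute and relevance.

Fix one notion. Let $p_c$ be the probability of cell $c$ and let $P=\min_cp_c>0$.

Let $n_c$ be the number of items of $B$ in cell $c$, and let $y_c(f)$ be the number of these that a rule $f$ selects. Write $n_{c,i}$ and $y_{c,i}(f)$ for the same quantities in $B_i$. With the convention $0/0=0$, the true and empirical selection rates are
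$$\gamma_c(f)=\frac{\mathbb E\,y_c(f)}{\mathbb E\,n_c},\qquad \gamma^S_c(f)=\frac{\sum_iy_{c,i}(f)}{\sum_in_{c,i}}.$$
For an *item selection function* $f(q,d)\in\{0,1\}$, we have $\gamma_c(f)=\mathbb P(f=1\mid c)$. Indexing cells by $a$ or by $(a,r)$, the fairness violations are
$$\Gamma^{\rm DP}=|\gamma_0-\gamma_1|,\qquad \Gamma^{\rm EOp}=|\gamma_{01}-\gamma_{11}|,\qquad \Gamma^{\rm EOd}=\tfrac12\sum_{r}|\gamma_{0r}-\gamma_{1r}|.$$
We write $\Gamma(f)$ for the chosen violation and $\Gamma(f,S)$ for its version with empirical rates. All theorems hold for each of the three notions.

**The previous bound.** For a class of item selection functions of VC dimension $v<2Nm$, Theorem 1 of [9] states that, with probability at least $1-\delta$, all its members satisfy
$$\Gamma(f)\le\Gamma(f,S)+8\sqrt{2\,\frac{v\log(2eNm/v)+\log(48/\delta)}{NP^2}}.\tag{1}$$
For EOp, their $P$ is the minimum over all four cells. For DP, they have 24 in place of 48.

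**Conventions.** Throughout, $\delta\in(0,1)$, $L=\log(8/\delta)$ and $v\ge1$. The letter $C$ denotes a universal constant that may change between occurrences. As usual, classes are taken to be countable to avoid questions of measurability. An *estimator* is any map from $S$ to a real function $\widehat\Gamma$ on the class.

## 4 Generalization of fairness in learning to rank

### 4.1 Item selection functions

The probability of a cell does not tell us how many queries carry information about it. The following quantity does.

**Definition 1 (Count profile).** For $\eta>0$, let
$$\Psi_c(\eta)=\max\left\{\frac{\mathbb E[n_c\,\theta(n_c)]}{\mathbb E\,n_c}\;:\;\theta:\{0,\dots,m\}\to[0,1],\ \ \mathbb E\,\theta(n_c)^2\le\eta\right\},$$
and let $\Psi(\eta)=\max_c\Psi_c(\eta)$.

The profile is nondecreasing in $\eta$. Constant functions $\theta$, the Cauchy–Schwarz inequality and $n_c\le m$ give
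$$\min(1,\sqrt\eta)\le\Psi_c(\eta)\le\frac{\sqrt{\eta\,\mathbb En_c^2}}{\mathbb En_c}\le\sqrt{\eta/p_c}.\tag{2}$$
Rescaling $\theta$ shows that $\Psi_c(\eta/K)\ge\Psi_c(\eta)/\sqrt K$ for $K\ge1$.

**Definition 2 (Clipped fairness violation).** Let $\ell=\lceil3L\rceil$. Let $\hat\tau_c$ be the $\ell$-th largest of $n_{c,1},\dots,n_{c,N}$, or $0$ if $\ell>N$. Set
$$\widetilde\gamma_c(f)=\frac{\sum_i\min(n_{c,i},\hat\tau_c)\;y_{c,i}(f)/n_{c,i}}{\sum_i\min(n_{c,i},\hat\tau_c)}.$$
The *clipped violation* $\widetilde\Gamma(f,S)$ is obtained by using $\widetilde\gamma_c$ in place of $\gamma_c$.

The weights do not depend on $f$, so they can be computed once before training.

**Theorem 1.** *Let $\mathcal F$ be a class of item selection functions of VC dimension at most $v$.*

*(a) With probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F}|\Gamma(f)-\Gamma(f,S)|\le C\sqrt{\frac{v+L}{NP}}.$$

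*(b) In expectation,*
$$\mathbb E\sup_{f\in\mathcal F}|\Gamma(f)-\Gamma(f,S)|\le C\,\Psi(v/N).$$

*(c) With probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F}|\Gamma(f)-\widetilde\Gamma(f,S)|\le C\,\Psi\Big(\frac{v+L}{N}\Big).$$

For the lower bound, items carry a feature that may occur with any attribute and relevance, and selection functions act on this feature.

**Theorem 2.** *Let $\mathcal F$ be any class of VC dimension $v\ge3$ on the feature space, and let $\delta\le1/8$. Fix $N$, $m$ and any joint distribution, with $P>0$, of the four attribute–relevance counts of a list. For every estimator there is a distribution of i.i.d. lists with this count distribution, of the form allowed in [9], such that with probability greater than $\delta$,*
$$\sup_{f\in\mathcal F}|\Gamma(f)-\widehat\Gamma(f)|>\frac1{320}\,\Psi\Big(\frac{v+L}N\Big).$$
*For $\widehat\Gamma(f)=\Gamma(f,S)$, this also holds without the absolute value.*

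*Proof sketch.* We treat each list as one observation, weighted by its count. The profile determines a truncation level. Lists above this level have small total weight, and the others are handled by chaining. For the lower bound, all items of a cell within a list share one feature, whose distribution we tilt by the maximizer $\theta$ of Definition 1. Sections A and B contain the complete proofs.

**Discussion.** Part (a) improves (1) without additional assumptions and confirms the conjecture of [9] about $m$. Part (c) and Theorem 2 identify the optimal error for each count distribution. Even an estimator that knows this distribution can beat clipping only by a constant factor.

Theorem 1 also covers the $[0,1]$-valued scores used in the regularizers of [9], provided that their thresholded versions lie in $\mathcal F$. Indeed, the proof controls the selection rates, these are linear in $f$, and $s=\int_0^1\mathbf 1[s>t]\,dt$.

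We do not condition on which items belong to a cell, as Lemma 1 of [9] does, because under dependence this can change the mean. For instance, suppose that a list has one or two items in the cell with equal probability, and that $f$ selects them only in the second case. Then $\gamma_c(f)=2/3$, while the conditional selection rate is $0$ or $1$.

### 4.2 The benefit of longer lists

Suppose that, for each cell, the membership indicators of any two positions in $B$ have correlation at most $\varrho\ge0$. Then $\operatorname{Var}n_c\le mp_c+\varrho m^2p_c$. By (2), the bound in Theorem 1(c) is at most
$$C\sqrt{\frac{v+L}{N}\Big(1+\frac\varrho P+\frac1{mP}\Big)}.$$
This decreases with $m$ and requires nothing of the features. By Theorem 2 and (2), no assumption on the counts alone can remove the first term in the parentheses. An assumption on the features can.

**Proposition 3.** *Suppose that the pairs $(d^i_j,r^i_j)_{j\in[m]}$ are i.i.d. given $q_i$. Let $\mathcal F$ be a class of VC dimension at most $v$ acting on features $\phi(q,d)$. Define*
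$$\mu_{c,q}=\mathbb P\big(\phi(q,d)\in\cdot\ \text{ and }\ c\mid q\big),\qquad \mu_c=\mathbb E_q\,\mu_{c,q},\qquad \zeta^2=\max_c\frac{\mathbb E_q\|\mu_{c,q}-\mu_c\|^2}{p_c^2},$$
*where $\|\cdot\|$ is the total variation norm. Then*
$$\mathbb E\sup_{f\in\mathcal F}|\Gamma(f)-\Gamma(f,S)|\le C\sqrt{\frac vN\Big(\zeta^2+\frac1{mP}\Big)}.$$

Thus the bound behaves as it would for $Nm$ independent items until $m$ reaches $1/(P\zeta^2)$.

### 4.3 Top-$k$ selection

Now a score function $s$ selects the $k$ highest-scoring items of each list, with ties resolved in favor of earlier positions. The definitions of Section 3 apply unchanged.

The *comparison dimension* of a class $\mathcal S$ of scores is the VC dimension of the functions
$$h_s(q,d,d')=\mathbf 1[s(q,d)\ge s(q,d')],\qquad s\in\mathcal S.$$
For linear scores on $\mathbb R^v$ it is at most $v$. Put
$$\kappa=\frac km,\qquad g=\min\Big(1,\frac\kappa P\Big),\qquad \mathcal R=\min\left\{g,\ \sqrt{\frac{g\kappa\,v\log(e/\kappa)+g^2L}{NP}}\right\}.$$
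Every true selection rate is at most $g$, so $g$ is the natural scale of the problem. In this subsection, $P$ may be any positive lower bound on the cell probabilities.

**Theorem 4.** *(a) Let $\mathcal S$ have comparison dimension at most $v$, and let $NP\ge64L$. With probability at least $1-\delta$,*
$$\sup_{s\in\mathcal S}|\Gamma(s)-\Gamma(s,S)|\le C\mathcal R.$$

*(b) Let $\mathcal S$ be the linear scores on $\mathbb R^v$, and let $v\ge3$, $k\le m/2$ and $P,\delta\le1/8$. For every $N$ and every estimator there is a distribution of i.i.d. lists, with all cell probabilities at least $P$, such that with probability greater than $\delta$,*
$$\sup_{s\in\mathcal S}|\Gamma(s)-\widehat\Gamma(s)|>\mathcal R/C.$$

*Proof sketch.* Changing the number of selected items of a cell by $t$ requires reversing at least $t^2$ comparisons. This transfers covering numbers from comparisons to selection counts. Conversely, one list can test any of about $\log_2(m/k)$ binary digits of a parameter of a linear score. Section C contains the complete proof.

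**Discussion.** If $NP<64L$, then $\mathcal R\ge g/8$, and the constant estimator $0$ has error at most $g$. Hence, in the range of part (b), $\mathcal R$ is the minimax rate for every $N$.

## 5 Examples

**Homogeneous lists.** If all items of a list share their attribute and relevance, then $n_c\in\{0,m\}$ and $\Psi(\eta)=\min(1,\sqrt{\eta/P})$. By Theorem 2, the order in Theorem 1(a) cannot be improved when it is below one, even in the one-sided form (1).

**One minority item per list.** For DP, both counts are then constant and $P=1/m$. Assume $m\ge8$, fixed $\delta\le 1/8$ and large $N$. The results compare as follows.

| Setting | Order of the error |
|---|---|
| Item-wise selection, bound (1) | $m\sqrt{v\log(Nm/v)/N}$ |
| Item-wise selection, optimal | $\sqrt{v/N}$ |
| Top-1 selection, optimal | $\sqrt{v\log(m)/N}$ |

For the last row, note that the first construction in Section C.2 has exactly one minority item per list when $k=1$ and $P=1/m$.

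**Heavy-tailed counts.** Let $\Pr(n_c\ge t)\asymp t^{-\alpha}$ for $1\le t\le m$, with fixed $1<\alpha<2$. Then $\Psi_c(\eta)\asymp\eta^{1-1/\alpha}$ for $m^{-\alpha}\le\eta\le1$. For the upper bound, split $n_c$ at $\tau=\eta^{-1/\alpha}$ and apply Cauchy–Schwarz below $\tau$. For the lower bound, take $\theta$ proportional to $\mathbf 1[n_c\ge\tau]$. In this range, the optimal error decays more slowly than $N^{-1/2}$.

**The need for clipping.** Consider DP with $N\ge8$, $m=2N$ and $\delta=1/N$. A list has $N$ minority items with probability $2\delta/N$, and one otherwise. Let $f$ select exactly the minority items in lists of the first kind.

Then $\Gamma(f)\le2\delta$, but $\Gamma(f,S)\ge1/2$ with probability at least $1-e^{-2\delta}>\delta$. On the other hand, $\Psi(\eta)\le2\sqrt\eta+2\delta$. At confidence $1-\delta$, the unclipped measure therefore has constant error, while the clipped one has error $O(\sqrt{\log N/N})$.

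## 6 Conclusion

We determined how accurately the fairness of a ranker can be inferred from dependent lists. For item-wise decisions the answer is the count profile, and for top-$k$ decisions it includes an unavoidable logarithm of $m/k$.

Our upper bounds have unspecified universal constants, so the improvement over (1) is one of order. The top-$k$ rate is optimal given $P$. Finding it for each count distribution remains open.

---

# Supplementary Material

**Section A** proves Theorem 1 and Proposition 3. It first recalls the published inequalities that we use, then develops chaining and truncation lemmas, and finally derives the uniform bounds. **Section B** proves a testing lemma and Theorem 2. **Section C** proves both parts of Theorem 4.

## A Proof of Theorem 1 and Proposition 3

### A.1 Concentration and entropy inequalities

Let $\epsilon_i$ be independent uniform signs. Let $X_1,\dots,X_N$ be independent bounded processes on a countable index set, not necessarily identically distributed, and put
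$$Z=\sup_f\Big|\sum_i\big(X_i(f)-\mathbb EX_i(f)\big)\Big|.$$

**Symmetrization** [18, Section 2.3]. We have $\mathbb EZ\le2\,\mathbb E\sup_f|\sum_i\epsilon_iX_i(f)|$.

**Klein–Rio inequality** [8, Theorem 1.1]. If $0\le X_i(f)\le b$ and $\sum_i\mathbb EX_i(f)^2\le V$ for all $f$, then for $x>0$,
$$\Pr(Z\ge\mathbb EZ+x)\le\exp\Big(-\frac{x^2}{2V+4b\,\mathbb EZ+3bx}\Big).$$
Consequently, with probability at least $1-e^{-L}=1-\delta/8$,
$$Z\le2\,\mathbb EZ+\sqrt{2VL}+4bL.\tag{3}$$

**Haussler's bound** [6, Corollary 1]. Let $\mathcal H$ have VC dimension at most $v$, let $\nu$ be a probability measure and let $0<x\le1$. In the distance $\nu(h\ne h')$, the class has an $x$-cover by at most $e(v+1)(2e/x)^v\le(30/x)^v$ of its members.

**Dudley's bound** [18, Corollary 2.2.8]. If $T\subset\mathbb R^N$ lies in the Euclidean ball of radius $a$ about the origin and has Euclidean covering numbers $\mathcal N(T,x)$, then
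$$\mathbb E\sup_{t\in T}|\langle\epsilon,t\rangle|\le C\int_0^a\sqrt{\log(2\mathcal N(T,x))}\,dx.$$

### A.2 Chaining and truncation

**Lemma 1.** *Let $\mathcal H$ have VC dimension at most $v$, and let $\lambda$ be a measure of mass at most $M$ on its domain. Suppose that $t:\mathcal H\to\mathbb R^N$ satisfies, for all $h,h'$,*
$$\|t(h)\|_2^2\le R\le M,\qquad \|t(h)-t(h')\|_2^2\le\lambda(h\ne h').$$
*Then*
$$\mathbb E\sup_h|\langle\epsilon,t(h)\rangle|\le C\sqrt{vR\log(eM/R)},$$
*where the right side is $0$ if $R=0$. In particular, finite signed measures $\mu_1,\dots,\mu_N$ satisfy*
$$\mathbb E\sup_h\Big|\sum_i\epsilon_i\mu_i(h)\Big|\le C\sqrt{v\sum_i\|\mu_i\|^2}.\tag{4}$$

*Proof.* Assume $R>0$. For $0<x\le1$, Haussler's bound for the normalized measure $\lambda$ gives
$$\mathcal N\big(t(\mathcal H),x\sqrt R\big)\le\Big(\frac{30M}{Rx^2}\Big)^v.$$
This also holds if $\lambda=0$, since $t$ is then constant. Dudley's bound is therefore at most
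$$C\sqrt{vR}\int_0^1\sqrt{\log(M/R)+\log(60/x^2)}\,dx,$$
which proves the first claim.

For (4), let $t_i(h)=\mu_i(h)$. Then
$$(t_i(h)-t_i(h'))^2\le\|\mu_i\|\cdot|\mu_i|(h\ne h').$$
Apply the first claim with $\lambda=\sum_i\|\mu_i\|\,|\mu_i|$ and $R=M=\sum_i\|\mu_i\|^2$. ∎

From now on we fix a cell, drop its index from $n_c$, $y_c$, $p_c$ and $\gamma_c$, and write $\bar n=\mathbb En=mp$.

**Lemma 2.** *For $\eta>0$, let $\omega=\bar n\,\Psi_c(\eta)$ and $\tau=\omega/\eta$. Then*
$$\mathbb E\min(n,\tau)^2\le\eta\tau^2,\qquad \Pr(n>\tau)\le\eta,\qquad \mathbb E\big[n\mathbf 1[n>\tau]\big]\le\omega.$$

*Proof.* Let $\theta=\min(n/\tau,1)$ and $x=\mathbb E\theta^2$. Since $n\ge\tau\theta$, we have $\mathbb E[n\theta]\ge\tau x$.

If $x>\eta$, then $\theta\sqrt{\eta/x}$ is feasible in Definition 1. This gives $\omega\ge\tau\sqrt{x\eta}>\tau\eta=\omega$, a contradiction. Hence $x\le\eta$, which proves the first two claims.

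It also shows that $\theta$ itself is feasible. Therefore $\mathbb E[n\mathbf 1[n>\tau]]\le\mathbb E[n\theta]\le\omega$. ∎

Let $\mathcal F_1$ be $\mathcal F$ together with the constant function $1$. Its VC dimension is at most $v+1\le2v$. Let $\nu_i$ be the empirical distribution of the query–item pairs of $B_i$ that lie in the cell, with $\nu_i=0$ if there are none. Thus $y_i(f)=n_i\nu_i(f)$. For $\tau\in[0,\infty]$, define
$$X_i^\tau(f)=\min(n_i,\tau)\,\nu_i(f),\qquad Z_\tau=\sup_{f\in\mathcal F_1}\Big|\sum_i\big(X^\tau_i(f)-\mathbb EX^\tau_i(f)\big)\Big|.$$

**Lemma 3.** *For every fixed $\tau$, we have $\mathbb EZ_\tau\le CN\bar n\,\Psi_c(v/N)$.*

*Proof.* Let $\omega_1,\tau_1$ be given by Lemma 2 with $\eta=v/N$, so that $v\tau_1=N\omega_1$. Symmetrize and condition on $S$. Bound each term with $n_i>\tau_1$ by $n_i$, and apply (4) to the remaining terms. Jensen's inequality and Lemma 2 then give
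$$\mathbb EZ_\tau\le2N\,\mathbb E\big[n\mathbf 1[n>\tau_1]\big]+C\sqrt{vN\,\mathbb E\min(n,\tau_1)^2}\le2N\omega_1+Cv\tau_1.$$
The right side is at most $CN\omega_1$. ∎

### A.3 Uniform bounds

By the triangle inequality, the error of each fairness measure is at most twice the largest error of a cell rate. There are at most four cells. It therefore suffices to treat one cell, with failure probability at most $\delta/4$ in the high-probability statements.

For $0\le Y\le W$ and $\hat\gamma=Y/W$, including the case $W=0$, we have
$$N\bar n(\hat\gamma-\gamma)=(Y-N\bar n\gamma)-\hat\gamma\,(W-N\bar n).\tag{5}$$
Define
$$\Delta_\tau=\sup_{f\in\mathcal F_1}\Big|\sum_iX^\tau_i(f)-N\bar n\,\gamma(f)\Big|.$$
Since $1\in\mathcal F_1$ and $\gamma(1)=1$, identity (5) yields
$$\sup_f|\gamma^S(f)-\gamma(f)|\le\frac{2\Delta_\infty}{N\bar n},\qquad \sup_f|\widetilde\gamma(f)-\gamma(f)|\le\frac{2\Delta_{\hat\tau}}{N\bar n}.\tag{6}$$

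*Proof of Theorem 1(a) and (b).* We have $\Delta_\infty=Z_\infty$, so (b) follows from (6) and Lemma 3.

For (a), we may assume $L\le Np$, because the error of a rate never exceeds $1$. Apply (3) with $b=m$ and $V=Nm\bar n$. By Lemma 3 and (2), with probability at least $1-\delta/8$,
$$\frac{\Delta_\infty}{N\bar n}\le C\sqrt{\frac v{Np}}+\sqrt{\frac{2L}{Np}}+\frac{4L}{Np}\le C\sqrt{\frac{v+L}{NP}}.$$
Now apply (6). ∎

*Proof of Theorem 1(c).* Let $\omega,\tau$ be given by Lemma 2 with $\eta=L/N$, so that $L\tau=N\omega$.

We first consider this deterministic level. Inequality (3) applies with $b=\tau$ and $V=L\tau^2$. Truncation changes the expectation of the sum by at most $N\,\mathbb E[n\mathbf 1[n>\tau]]\le N\omega$. Hence, with probability at least $1-\delta/8$,
$$\Delta_\tau\le Z_\tau+N\omega\le2\,\mathbb EZ_\tau+7N\omega.$$

We next pass to the empirical level. The number $J$ of indices with $n_i>\tau$ is a sum of independent indicators, and $\mathbb EJ\le L$ by Lemma 2. Thus
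$$\Pr(J\ge\ell)\le e^{-\ell}\,\mathbb Ee^J\le e^{-3L+(e-1)L}\le\delta/8.$$
If $J<\ell$, then $\hat\tau\le\tau$. In that case $\min(n_i,\hat\tau)$ and $\min(n_i,\tau)$ differ only when $n_i>\hat\tau$. There are fewer than $\ell$ such indices, and each difference is at most $\tau$. Since $\ell\le4L$,
$$\Delta_{\hat\tau}\le\Delta_\tau+\ell\tau\le\Delta_\tau+4N\omega.$$

On the intersection of the two events, (6) and Lemma 3 give
$$\sup_f|\widetilde\gamma(f)-\gamma(f)|\le C\,\Psi_c(v/N)+22\,\Psi_c(L/N).$$
The claim follows because $\Psi_c$ is nondecreasing. ∎

*Proof of Proposition 3.* We have
$$\Delta_\infty\le\sup_{f\in\mathcal F_1}\Big|\sum_i\big(y_i(f)-m\mu_{c,q_i}(f)\big)\Big|+m\sup_{f\in\mathcal F_1}\Big|\sum_i(\mu_{c,q_i}-\mu_c)(f)\Big|.$$
Given the queries, the first sum consists of $Nm$ independent centered terms. Symmetrize and apply (4), with a unit point mass for each item in the cell and the zero measure for every other item. The expectation of the first supremum is then at most $C\sqrt{vNmp}$.

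The second sum consists of $N$ independent centered terms. By symmetrization and (4), its contribution has expectation at most $Cmp\zeta\sqrt{vN}$. Divide by $N\bar n=Nmp$ and apply (6). ∎

## B Proof of Theorem 2

### B.1 A testing lemma

We use two standard facts [17, Chapter 2]. Suppose that $M\ge2$ distributions have pairwise Kullback–Leibler divergences at most $K$, and that a test identifies each of them with error probability at most $\delta$. Fano's inequality gives $K+\log2\ge(1-\delta)\log M$. The Bretagnolle–Huber inequality gives $2\delta\ge e^{-K}/2$.

Write $d_H$ for the Hamming distance.

**Lemma 4.** *Let $\delta\le1/8$, $u\ge1$ and $D>0$. Consider distributions of $S$ indexed by $\sigma\in\{\pm1\}^u$, with fairness violations $\Gamma_\sigma$. Suppose that their pairwise divergences are at most $K=(u+\log(1/\delta))/24$, and that for all $\sigma,\sigma'$,*
$$\sup_f|\Gamma_\sigma(f)-\Gamma_{\sigma'}(f)|\ge D\,d_H(\sigma,\sigma')/u.$$
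*Then for every estimator there is a $\sigma$ under which $\sup_f|\widehat\Gamma(f)-\Gamma_\sigma(f)|>D/8$ with probability greater than $\delta$.*

*Proof.* Choose a maximal set $\Sigma\subset\{\pm1\}^u$ with pairwise distances greater than $u/4$. By Hoeffding's inequality, a ball of radius $u/4$ contains at most a fraction $e^{-u/8}$ of the cube. Hence $|\Sigma|\ge e^{u/8}$, and in particular $|\Sigma|\ge2$.

The functions $\Gamma_\sigma$, $\sigma\in\Sigma$, are more than $D/4$ apart. If the conclusion failed, choosing the one nearest to $\widehat\Gamma$ would give a test with error at most $\delta$.

The Bretagnolle–Huber inequality would then give
$$K\ge\log\frac1{4\delta}\ge\max\Big\{\log2,\ \frac13\log\frac1\delta\Big\},$$
and Fano's inequality would give $2K\ge K+\log2\ge7u/64$. Together these imply $u+\log(1/\delta)<22K$, which contradicts the definition of $K$. ∎

In all constructions below, we specify a random collection of $m$ items by their features, attributes and relevances. To place it in the model of [9], let each item record these values and a serial number, let the query be the collection itself, and list the items in uniformly random order. All positions then have the same distribution given the query, and relevance is deterministic given the item. This step does not depend on $\sigma$, so it cannot increase divergences.

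We also use that, for $0\le\theta\le1$, the divergence between random signs with means $\theta/2$ and $-\theta/2$ is
$$\frac\theta2\log\frac{1+\theta/2}{1-\theta/2}\le\theta^2.\tag{7}$$

### B.2 The construction

Let $u=\lfloor(v-1)/2\rfloor$, so that $u\ge v/4$. Choose a shattered set consisting of a feature $x_0$ and features $x_{b,\xi}$ for $b\in[u]$ and $\xi=\pm1$. For each $\rho\in\{\pm1\}^u$, choose $f_\rho\in\mathcal F$ with
$$f_\rho(x_0)=0,\qquad f_\rho(x_{b,\xi})=\mathbf 1[\xi=\rho_b].$$

Put $\eta=(u+\log(1/\delta))/(24N)$. Choose a cell $c$ and a function $\theta$ that attain $\psi:=\Psi(\eta)$. Since $L\le2\log(1/\delta)$, we have $\eta\ge(v+L)/(96N)$. The scaling property of the profile then gives
$$\psi\ge\frac1{10}\,\Psi\Big(\frac{v+L}N\Big).$$

Under $\sigma$, generate a list as follows.

1. Draw the four counts from the prescribed distribution.
2. Independently, draw $b$ uniformly from $[u]$.
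3. Draw a sign $\xi$ with conditional mean $\sigma_b\,\theta(n_c)/2$.
4. Give all items in $c$ the feature $x_{b,\xi}$, and all other items the feature $x_0$.

By (7) and the chain rule, the divergence between any two dataset distributions is at most $N\,\mathbb E\theta(n_c)^2\le N\eta$, as Lemma 4 requires.

The rule $f_\rho$ has rate zero on the other cells, and
$$\gamma_c(f_\rho)=\frac12+\frac{\psi}{4u}\langle\rho,\sigma\rangle.$$
Its violation equals $\gamma_c$ for DP and EOp, and $\gamma_c/2$ for EOd. Taking $\rho=\sigma$ shows that the separation condition holds with $D=\psi/4$. Lemma 4, applied to the subclass $\{f_\rho\}$, gives an error greater than $\psi/32$. This proves the first claim.

For the one-sided claim, suppose first that $S$ contains an item of $c$. Then replacing $\rho$ by $-\rho$ changes the sign of $\Gamma(f_\rho)-\Gamma(f_\rho,S)$. If $S$ contains no such item, then $\Gamma(f_\rho,S)=0$ and the difference is nonnegative. In both cases, removing the absolute value leaves the supremum over $\rho$ unchanged. ∎

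## C Proof of Theorem 4

### C.1 Upper bound

Fix a cell, with probability $p\ge P$.

**Lemma 5.** *For scores $s,s'$ and any list, the number of pairs with exactly one item in the cell that $s$ and $s'$ order differently is at least $(y(s)-y(s'))^2$.*

*Proof.* Let $T,T'$ be the two sets of selected positions, and suppose $t=y(s)-y(s')>0$. Then $T\setminus T'$ contains at least $t$ items in the cell. Since $|T|=|T'|$, the set $T'\setminus T$ contains at least $t$ items outside the cell. Every element of $T\setminus T'$ precedes every element of $T'\setminus T$ under $s$, and follows it under $s'$. ∎

Condition on $S$. Let $\lambda$ put a unit mass on $(q_i,d^i_j,d^i_{j'})$ for every $i$ and every $j<j'$ such that exactly one of the two items is in the cell. By the tie rule, $j$ precedes $j'$ exactly when $h_s=1$ on this triple.

The vector $(y_i(s))_{i\le N}$ is a function of $h_s$. By Lemma 5, it satisfies the assumptions of Lemma 1 with
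$$R=\sum_i\min(n_i,k)^2,\qquad M=m\sum_in_i.$$
Moreover,
$$\mathbb EM=Nm^2p,\qquad \mathbb ER\le Nk\min(k,mp)\le g\kappa\,Nm^2p.$$
The function $R\log(eM/R)$ is jointly concave, and it is nondecreasing in $R\le M$. Also $\kappa\le g\le1$, so $\log(e/(g\kappa))\le2\log(e/\kappa)$.

Let $Z=\sup_s|\sum_iy_i(s)-N\bar n\gamma(s)|$. Symmetrization, Lemma 1 and Jensen's inequality give
$$\mathbb EZ\le Cm\sqrt{Np\,g\kappa\,v\log(e/\kappa)}.$$
Apply (3) with $b=k$ and $V=g\kappa Nm^2p$. With probability at least $1-\delta/8$,
$$\frac Z{N\bar n}\le C\sqrt{\frac{g\kappa v\log(e/\kappa)}{Np}}+\sqrt{\frac{2g\kappa L}{Np}}+\frac{4\kappa L}{Np}\le C\sqrt{\frac{g\kappa v\log(e/\kappa)+g^2L}{NP}}.\tag{8}$$

Next apply (3) to the single sum $\sum_in_i$, with $b=m$ and $V=Nm^2p$. Its expected absolute deviation is at most $\sqrt V$. Since $L>2$ and $Np\ge64L$, with probability at least $1-\delta/8$,
$$\frac{|\sum_in_i-N\bar n|}{N\bar n}\le\frac{2+\sqrt{2L}}{\sqrt{Np}}+\frac{4L}{Np}\le4\sqrt{\frac L{Np}}\le\frac12.$$
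On this event, $\gamma^S(s)\le\min(1,2\kappa/p)\le2g$ for every $s$. Identity (5) now gives
$$\sup_s|\gamma^S(s)-\gamma(s)|\le\frac Z{N\bar n}+8g\sqrt{\frac L{NP}}.$$
The left side is also at most $2g$. Together with (8) and a union bound over the cells, this proves part (a). ∎

### C.2 Lower bound

Fix a cell $c$. In both constructions, its probability $p$ lies in $[P,2P]$, so $p\le1/4$.

For DP, assign all items outside $c$ to the other group. For EOp and EOd, assign them independently and uniformly to the other three attribute–relevance combinations. The other cells then have probability at least $1/4$ and a common selection rate $\gamma'$. Since $p\gamma_c+(1-p)\gamma'=\kappa$,
$$\Gamma=\beta\,\frac{|\gamma_c-\kappa|}{1-p},\tag{9}$$
where $\beta=1$ for DP and EOp, and $\beta=1/2$ for EOd.

**The complexity term.** Let $n=\max(k,\lceil Pm\rceil)$ and $\pi=Pm/n\le1$. If $n>k$, then $Pm>1$ and so $n\le2Pm$. In either case,
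$$k\le n\le m/2,\qquad k/n\ge g/2.$$
Put $l=\lfloor\log_2(m/k)\rfloor$, $v'=\lfloor v/3\rfloor$ and $u=v'l$. Then $u\ge v\log(e/\kappa)/C$.

Identify each integer $t\in\{0,\dots,2^l-1\}$ with a sign vector $(t[1],\dots,t[l])$ through its binary expansion. For $\rho\in\{\pm1\}^{[v']\times[l]}$ and $z\in[v']$, let $t_z$ be the integer with $t_z[b]=\rho_{z,b}$ for all $b$. Let $s_\rho$ be the linear score with weight vector $(1,t_z,t_z^2)_{z\le v'}$, padded with zeros.

Every polynomial of degree at most two in one $t_z$ is the score of a fixed feature vector. We can therefore describe items by their scores. A *test list* of type $(z,b,\xi)$ contains:

- $n$ items in $c$, with score $0$;
- for each integer $t$ with $t[b]\ne\xi$, exactly $k$ items outside $c$ with score $\frac12-(t_z-t)^2$;
- further items outside $c$ with score $-1$, up to a total of $m$.

The items fit because $n+2^{l-1}k\le m$. If $\rho_{z,b}=\xi$, all scores outside $c$ are negative, so $y_c(s_\rho)=k$. Otherwise exactly $k$ of them are positive, so $y_c(s_\rho)=0$.

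Let $\theta=\min\{1,\sqrt{u/(12N\pi)}\}$. Under $\sigma\in\{\pm1\}^{[v']\times[l]}$, draw a list as follows.

- With probability $1-\pi$, it has no item in $c$, and all scores are $0$.
- With probability $\pi/2$, it has $n$ items in $c$ with score $1$, and the others have score $0$.
- With probability $\pi/2$, it is a test list, where $(z,b)$ is uniform and $\xi$ has conditional mean $\sigma_{z,b}\theta/2$.

Then $p=P$, and
$$\gamma_c(s_\rho)=\frac k{2n}\Big(\frac32+\frac\theta{4u}\langle\rho,\sigma\rangle\Big)\ge\frac k{2n}\ge\kappa.$$
The absolute value in (9) can thus be dropped. Taking $\rho=\sigma$ gives the separation condition of Lemma 4 with $D=k\theta/(8n)$. By (7), the divergences are at most $N\pi\theta^2/2\le u/24$. Finally,
$$\frac{k^2}{n^2\pi}=\frac kn\cdot\frac\kappa P\ge\frac{g\kappa}{2P}.$$
Lemma 4 therefore gives, with probability greater than $\delta$, an error greater than
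$$\frac{k\theta}{64n}\ge\frac1C\min\left\{g,\sqrt{\frac{g\kappa v\log(e/\kappa)}{NP}}\right\}.\tag{10}$$

**The confidence term.** Now let $\theta=\min\{1,\sqrt{\log(1/\delta)/(72NP)}\}$, and fix one nonzero linear score. For each $p\in\{P,(1+\theta)P\}$, draw a list as follows.

- With probability $gP/(2\kappa)\le1/2$, it has $k$ items in $c$ with score $1$, and the others have score $0$.
- With probability $p-gP/2$, all its items are in $c$ and have score $0$.
- Otherwise, none of its items is in $c$, and all scores are $0$.

The cell has probability $p$, and its rate is $\gamma_c=\kappa+gP(1-\kappa)/(2p)$. By (9),
$$\Gamma=\frac{\beta\,gP(1-\kappa)}{2p(1-p)}.$$
On $[P,2P]$, the derivative of $1/(p(1-p))$ is at most $-1/(8P^2)$. The two values of $\Gamma$ therefore differ by at least $g\theta/64$.

Only the probabilities of the last two list types depend on $p$. Each changes by $\theta P$, and under both distributions they are at least $P/2$ and $1/4\ge P$, respectively. Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence gives at most $3\theta^2P$ per list, in either direction. For the dataset it is at most $\log(1/\delta)/24$.

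Lemma 4 with $u=1$ gives, with probability greater than $\delta$, an error greater than
$$\frac{g\theta}{512}\ge\frac1C\min\left\{g,\sqrt{\frac{g^2L}{NP}}\right\}.\tag{11}$$
The larger of (10) and (11) is at least $\mathcal R/C$, which proves part (b). ∎
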